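\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Omax}{O_{\max}}

\begin{document}
\title{The Scope of Reversal in\\ Sequential Elimination Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When voters with strict preferences take turns eliminating candidates, the subgame-perfect winner is the sincere winner of the reversed sequence. We extend this theorem to every finite deterministic protocol with perfect information and a fixed order of play in which each mover can rule out any set of candidates of a prescribed size, the sizes adding up to the number of candidates minus one. When each voter moves once, the theorem holds for no other protocol. The extension allows ties among a voter's favourite candidates, and then gives the exact set of equilibrium winners. If ties are instead allowed among the least preferred candidates, recognizing an equilibrium winner of the elimination game is PSPACE-complete.

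For strict preferences, we also determine the worst-case Borda ratio between the sincere and strategic winners when there are two voters, or when the voters' numbers of turns differ by at most one. For arbitrary sequences, it can be approximated efficiently within an additive $1/2$, and any smaller constant error is NP-hard to achieve. Both hardness results use an unbounded number of voters.
\end{abstract}

\section{Introduction}

A small group can choose among $m$ candidates by letting its members strike out one candidate at a time, in an order fixed in advance \cite{BCDL}. Pavloff, Cazenave and Lang \cite{PCL} study this procedure as a game of complete information. Their main theorem says that, for strict preferences, every subgame-perfect Nash equilibrium (SPNE) elects the candidate who would win if the voters played sincerely in the opposite order. We call this the \emph{reversal theorem}. They use it to bound the \emph{sincerity ratio}, which is the largest possible ratio between the Borda scores of the sincere and strategic winners. Three questions remain.

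\begin{enumerate}
\item Which rules of play make the reversal theorem true?
\item What becomes of it when voters may be indifferent between candidates?
\item What is the exact sincerity ratio of a given sequence?
\end{enumerate}

The answer to Question 1 is that only veto power matters. Suppose that the mover at stage $t$ can always ensure that any $k_t$ candidates of her choice lose, where $\sum_t k_t=m-1$. Then reversal holds, whatever other actions are available and however the winner is determined (Theorem~\ref{thm:main}). When each voter moves once, this condition is also necessary. As an application, let the number $n$ of voters divide $m-1$, and let voters with strict preferences cast public ballots in turn. Then all rules that select from the proportional veto core have the same equilibrium winner, and it can be found in linear time.

The answer to Question 2 depends on where the ties are. If they occur only at the top of each ranking, then in all these protocols the equilibrium winners are exactly the candidates who can win the reversed sincere vote. If they occur only at the bottom, this fails in the elimination game, already for two voters. With an unbounded number of voters, recognizing an equilibrium winner is then PSPACE-complete (Theorem~\ref{thm:pspace}).

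On Question 3, the upper bound in \cite{PCL} is $((n-1)(m-1)+\Omax)/m$, where $\Omax$ is the largest number of turns of a voter. For non-palindromic sequences, we replace $\Omax$ by a parameter that depends on the order of the turns. This always gives a lower bound. It gives the exact value for two voters, and whenever the numbers of turns differ by at most one (Theorem~\ref{thm:sr}). For arbitrary sequences and unbounded $n$, the exact value is NP-hard to compute, and we find the best constant additive error achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:np}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:eq} treats Questions 1 and 2, and Section~\ref{sec:sw} treats Question 3. Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

Reversal is older than \cite{PCL}. Under the name \emph{voting by veto}, it goes back to Mueller \cite{Mueller} for one veto per voter and to Moulin \cite{Moulin83} for several. Felsenthal and Machover \cite{FM} extended it to several winners, and Anbarci \cite{Anbarci} analysed two alternating voters. These versions concern strict preferences and games in which a move consists in deleting candidates. Part (a) of our Theorem~\ref{thm:main} adapts their backward induction to general protocols and weak orders.

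Moulin \cite{Moulin81} defined the proportional veto core. Its connection with sincere elimination is developed in \cite{KK}, and for committees in \cite{AGL}. Gurvich \cite{Gurvich} considers vetoes cast simultaneously. There, dominance solvability depends on how the winner is picked among the candidates not vetoed. In our sequential setting, with strict preferences and $m-1$ vetoes, this choice has no effect.

Xia and Conitzer \cite{XC} study Stackelberg voting games, where complete ballots are cast in turn. Corollary~\ref{cor:ballots} solves these games for a class of rules. PSPACE-hardness of equilibrium computation was recently shown for sequential plurality voting with abstention and restricted ballots \cite{Elkind}, and for round-robin allocation with a submodular agent \cite{GHT}. Our reduction records a truth assignment through deleted arcs of a graph, an idea familiar from sabotage games \cite{LR}.

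The sincerity ratio was introduced in \cite{PCL}. Appendix C of that paper describes the instances attaining its upper bound, in which two voters compete to eliminate the same candidate. Our lower bound uses that pattern.

\section{Equilibria in veto protocols}\label{sec:eq}

There are voters $1,\dots,n$ and a set $C$ of $m\ge2$ candidates. A profile $V$ gives each voter $i$ a weak order $\succeq_i$ on $C$. It is
\begin{itemize}
\item \emph{strict} if there are no ties;
\item \emph{top-tied} if each voter's ties, if any, are among her most preferred candidates;
\item \emph{bottom-tied} if each voter's ties, if any, are among her least preferred candidates;
\item \emph{dichotomous} if each voter has at most two indifference classes.
\end{itemize}

Let $\pi=(\pi(1),\dots,\pi(T))$ be a sequence of voters. A \emph{protocol} for $\pi$ is a finite rooted tree whose leaves lie at depth $T$ and are labelled by candidates. At stage $t$, voter $\pi(t)$ sees the current node and chooses one of its children. The label of the leaf reached is the winner. Strategies are pure, and $W(V)$ denotes the set of candidates who win in some SPNE. We use the one-deviation principle: a strategy profile is an SPNE exactly when no mover gains, in the subgame at her node, by changing her action at that node alone.

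Fix nonnegative integer \emph{quotas} $k=(k_1,\dots,k_T)$ with $\sum_t k_t\le m-1$. They are \emph{complete} if the sum equals $m-1$.

\begin{definition}
A protocol is a \emph{$k$-veto protocol} if, for every node of stage $t$ and every set $X$ of $k_t$ candidates, the node has a child from which no leaf labelled in $X$ can be reached.
\end{definition}

\begin{example}
In the \emph{elimination game} of \cite{PCL}, $T=m-1$ and each move deletes one remaining candidate. It is a veto protocol with all quotas equal to $1$.

For another example, let each mover name $k_t$ candidates, possibly named before, and let a chair then choose among those never named. This is a veto protocol in which the chair has quota $0$.
\end{example}

A \emph{reversed run} starts from $C$. For $t=T,\dots,1$, voter $\pi(t)$ removes $k_t$ candidates, each time taking one of her least preferred among those present. Let $\Rev(V)$ be the set of candidates who survive at least one reversed run.

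The \emph{cautious run} never breaks a tie. It sets $R_{T+1}=C$ and, for $t=T,\dots,1$,
\[
X_t=\bigl\{c\in R_{t+1} : |\{d\in R_{t+1}: d\preceq_{\pi(t)}c\}|\le k_t\bigr\},
\qquad R_t=R_{t+1}\setminus X_t .
\]
For a strict profile it coincides with the unique reversed run.

\subsection{The reversal theorem}

\begin{theorem}\label{thm:main}
In every $k$-veto protocol for $\pi$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $W(V)\subseteq R_1$ for every profile $V$.
\item If $k$ is complete, then $\Rev(V)\subseteq W(V)$ for every profile $V$.
\item If $k$ is complete and $V$ is top-tied, then $W(V)=\Rev(V)=R_1$.
\end{enumerate}
Conversely, suppose that no voter occurs twice in $\pi$. Then every protocol for $\pi$ that satisfies $W(V)\subseteq\Rev(V)$ for all strict profiles is a $k$-veto protocol.
\end{theorem}

\begin{proof}
(a) If $X_t$ is nonempty, it consists of the members of $R_{t+1}$ that $\pi(t)$ ranks no higher than its best element. Hence $|X_t|\le k_t$, and $\pi(t)$ strictly prefers every member of $R_t$ to every member of $X_t$.

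Fix an SPNE. We show by downward induction that its outcome from every node of stage $t$ lies in $R_t$. This is clear at the leaves, where $t=T+1$. At a node of stage $t$, every child leads to an outcome in $R_{t+1}$. By the veto property, some child also avoids $X_t$, and so leads to an outcome in $R_t$. The chosen child is at least as good for $\pi(t)$, so its outcome is not in $X_t$.

(b) Fix a reversed run with survivor $w$. For each $t$, choose a linear order $\succ^t$ that refines $\succeq_{\pi(t)}$ and in which the candidates removed at stage $t$ are the lowest of those then present. Perform backward induction, using $\succ^t$ at stage $t$. No single deviation is profitable under $V$, so the result is an SPNE for $V$. It is also an SPNE when each stage $t$ belongs to a separate voter with order $\succ^t$. In that game $R_1=\{w\}$, so the winner is $w$ by (a).

(c) By (a) and (b), it suffices to prove $R_1\subseteq\Rev(V)$. First, if $|X_t|<k_t$, then $\pi(t)$ is indifferent among all members of $R_t$. Otherwise her worst member $c$ of $R_t$ is outside her top class, and is therefore tied with no other candidate. The members of $R_{t+1}$ ranked no higher than $c$ then form the set $X_t\cup\{c\}$, which has size at most $k_t$. This contradicts $c\notin X_t$.

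Now let $w\in R_1$. Completeness gives $\sum_t(k_t-|X_t|)=|R_1|-1$. Partition $R_1\setminus\{w\}$ into sets $Y_t$ of sizes $k_t-|X_t|$. For $t=T,\dots,1$, remove $X_t$, worst first, and then $Y_t$. The candidates present at the start of stage $t$ form a subset of $R_{t+1}$ containing $X_t\cup Y_t$. If $Y_t\ne\emptyset$, the mover is indifferent among all candidates left after the removal of $X_t$. So this is a reversed run, and its survivor is $w$.

For the converse, suppose that a node $\nu$ of stage $t$ and a set $X$ violate the veto property. Take a strict profile in which $\pi(t)$ ranks $X$ last and all other voters rank $X$ first. By the end of stage $t$, the reversed run has removed all of $X$. Now fix an SPNE. All movers after stage $t$ rank $X$ first. By downward induction, the outcome is in $X$ from every node after stage $t$ that can reach a leaf labelled in $X$. This includes every child of $\nu$, so the outcome from $\nu$ is in $X$. The earlier movers also rank $X$ first, so the same holds at every ancestor of $\nu$. Thus $W(V)\not\subseteq\Rev(V)$. \qed
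\end{proof}

Theorem 1 of \cite{PCL} is the case of (c) in which the profile is strict and the protocol is the elimination game. For a top-tied profile, $R_1$ can be found in time $O(nm+T)$ by scanning each ranking once from the bottom. The tree need not be inspected.

\emph{Remark 1.} For strict profiles and incomplete quotas, (a) is best possible. Given $w\in R_1$, play the elimination game on $(C\setminus R_1)\cup\{w\}$ with $k_t$ deletions at stage $t$. This is a $k$-veto protocol, and it elects $w$ by (c) applied to that smaller set.

\begin{corollary}\label{cor:ballots}
Let $k_1+\dots+k_n=m-1$. Let $f$ be a single-winner rule on strict ballots that never elects any of the last $k_i$ candidates on ballot $i$. Suppose that voters $1,\dots,n$ cast public ballots in this order and that $f$ is then applied. For every top-tied profile, the set of SPNE winners is $\Rev(V)$, independently of $f$.
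\end{corollary}

\begin{proof}
Voter $i$ rules out any $k_i$ candidates by ranking them last. Apply Theorem~\ref{thm:main}(c). \qed
\end{proof}

The corollary applies to sincere elimination along any sequence, viewed as a voting rule, with $k_i$ the number of turns of $i$. The order in which the ballots are executed is thus irrelevant; what counts is the order in which they are cast.

With $k_i=\lfloor(m-1)/n\rfloor$, the condition on $f$ holds for every selection from the proportional veto core \cite{Moulin81}, since one voter blocks her last $k_i$ candidates when $nk_i<m$. It also holds for fallback bargaining \cite{BK} with any tie-breaking. Indeed, that rule optimizes the worst rank, and some candidate avoids the last $k_i$ places of every ballot. For a strict profile, all these rules therefore have the same SPNE winner when $n$ divides $m-1$. For other $n$ and $m$, Theorem~\ref{thm:main}(a) places their winners in one common set of at most $n$ candidates.

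\subsection{Ties at the bottom}

We return to the elimination game. Consider a voter about to make one or more consecutive deletions, which we regard as a single choice. A candidate $w$ is an SPNE winner of the current subgame if and only if
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item after some choice, $w$ is an SPNE winner of the remaining game; and
\item after every choice, the remaining game has an SPNE winner that she ranks no higher than $w$.
\end{enumerate}
Necessity follows from subgame perfection. For sufficiency, fix the indicated equilibria of the remaining games. The voter then faces a one-person problem in which the choice in (E1) is optimal. This is the usual way of supporting an outcome by punishments \cite{Abreu}.

\begin{example}\label{ex:ties}
Let $\pi=(1,2,2,1,1)$, with preferences
\[
a\succ_1 w\succ_1 p_1\sim_1p_2\sim_1q_1\sim_1q_2,
\qquad
q_2\succ_2q_1\succ_2a\succ_2w\succ_2p_2\succ_2p_1 .
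\]
No reversed run elects $w$. If voter 1 begins such a run with $q_1,q_2$, she removes $w$ at the end; otherwise voter 2 removes it.

Yet $w$ is an SPNE winner. If voter 1 opens the game by deleting $a$, the reversed run $q_1,q_2,p_1,p_2$ of the remaining game elects $w$. After any other opening, there is a reversed run in which voter 1 removes the remaining $p_i$ and voter 2 removes $a$. Theorem~\ref{thm:main}(b) now gives (E1) and (E2). Note that both voters strictly prefer $a$ to $w$.
\end{example}

The next theorem shows that no efficient procedure can replace reversal here, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:pspace}
Given an elimination game with weak orders and a candidate $w$, deciding whether $w\in W(V)$ is PSPACE-complete when the number of voters is part of the input. This remains true for bottom-tied profiles, and for dichotomous profiles, even if each voter moves once.
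\end{theorem}

We first solve a family of games. Take a finite set $K$, subsets $B_1,\dots,B_J$ of $K$, and positive integers $k_1,\dots,k_J$. The candidates are the members of $K$ and $1+\sum_jk_j$ further candidates, called \emph{fillers}. For $j=1,\dots,J$ in turn, voter $j$ makes $k_j$ deletions. She is indifferent within $B_j$ and ranks it strictly below everything else. She ranks each member of $K\setminus B_j$ at least as high as each filler. Finally, voter $J+1$, who is indifferent among all candidates, makes $|K|$ deletions.

For $D\subseteq K$, put $A_{J+1}(D)=K\setminus D$. For $j=J,\dots,1$, say that $j$ \emph{fires at} $D$ if
\[
B_j\cap A_{j+1}(D\cup X)=\emptyset
\quad\text{for some }X\subseteq K\text{ with }|X|\le k_j .
\]
Put $A_j(D)=A_{j+1}(D)\setminus B_j$ if $j$ fires at $D$, and $A_j(D)=A_{j+1}(D)$ otherwise. By downward induction, enlarging $D$ preserves firing and can only shrink $A_j(D)$.

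\begin{lemma}\label{lem:fire}
Suppose that voter $j$ is about to begin and that $D$ is the set of deleted members of $K$. Then some filler is an SPNE winner of the subgame, and its SPNE winners in $K$ are exactly the members of $A_j(D)$.
\end{lemma}

\begin{proof}
At least $1+k_j+\dots+k_J$ fillers remain. Hence there is a reversed run of the subgame in which voter $J+1$ leaves only fillers. Theorem~\ref{thm:main}(b) gives the first claim.

The second claim is clear for $j=J+1$. Let $j\le J$, assume it for $j+1$, and let $w\in K$. Voter $j$ can delete any set of at most $k_j$ remaining members of $K$, and spend her other deletions on fillers. By monotonicity, (E1) is equivalent to $w\in A_{j+1}(D)$. If $w\notin B_j$, then (E2) holds, because every remaining game can elect a filler. If $w\in B_j$, then (E2) says exactly that $j$ does not fire at $D$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pspace}]
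Applied one deletion at a time, (E1) and (E2) compute $W(V)$ by a recursion of depth $m-1$ with polynomial storage at each level. So the problem is in PSPACE.

For hardness, let $\Phi=Q_1x_1\cdots Q_rx_r\,\varphi$ be a quantified Boolean formula, where $Q_1=\exists$ and $\varphi$ is a conjunction of nonempty clauses. Deciding whether $\Phi$ is false is PSPACE-complete \cite{GJ}.

\emph{Construction.} We build an acyclic graph with three kinds of nodes. Each node $v$ of the first two kinds carries a set $L_v$ of literals.
\begin{itemize}
\item \emph{Selectors.} If $Q_i=\exists$, level $i$ has one selector, with set $\{x_i,\neg x_i\}$. If $Q_i=\forall$, it has two, with sets $\{x_i\}$ and $\{\neg x_i\}$.
\item \emph{Gates.} Each selector has two gates of its own, its \emph{guards}, which carry the same set as it does. Each clause has a gate carrying its literals. The clause gates form level $r+1$.
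\item \emph{Sinks.} There is one sink for each literal.
\end{itemize}
Each selector has arcs to its guards and to all nodes of the next level. Each gate has arcs to the sinks of its literals. One more arc, called $w$, has no tail and enters the selector of level $1$.

Let $K$ be the set of arcs. The voters $1,\dots,J$ are the nodes: first the selectors by increasing level, then the gates, then the sinks. Let $B_v$ be the set of arcs incident with $v$. Writing $d_v$ for the number of arcs entering $v$, put
\[
k_v=\begin{cases}
d_v+1&\text{for a selector},\\
d_v+|L_v|-1&\text{for a gate},\\
d_v-1&\text{for a sink}.
\end{cases}
\]
These numbers are positive, since each sink receives arcs from two guards.

An arc entering $v$ belongs to no set $B_u$ with $u$ later than $v$. An arc leaving $v$ belongs to exactly one, that of its head. Consequently, $v$ fires at $D$ if and only if there is a set $X$ of at most $k_v$ arcs such that
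\begin{itemize}
\item every arc entering $v$ is in $D\cup X$; and
\item every arc leaving $v$ is in $D\cup X$ or has a head that fires at $D\cup X$.
\end{itemize}

\emph{Sinks and gates.} Say that $D$ \emph{hits} a literal if it contains an arc entering the sink of that literal. A sink fires at $D$ exactly when $D$ hits its literal.

Let $g$ be a gate none of whose entering arcs is in $D$. For $g$ to fire, $X$ must contain these $d_g$ arcs, and $D\cup X$ must hit all of $L_g$. There is room for $|L_g|-1$ further arcs in $X$, and each hits at most one literal. Thus
\begin{equation}\label{eq:gate}
g\text{ fires at }D\iff D\text{ hits some literal of }L_g .
\end{equation}

\emph{Selectors.} Let $\tau$ assign truth values to $x_1,\dots,x_{i-1}$. Say that $D$ \emph{encodes} $\tau$ if each of its arcs enters a sink or a selector of level less than $i$, and it hits exactly the $i-1$ literals made true by $\tau$. We claim that, for every such $D$, all nodes of level $i$ fire at $D$ if and only if $Q_ix_i\cdots Q_rx_r\,\varphi$ is true under $\tau$.

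For $i=r+1$ this follows from \eqref{eq:gate}. Let $i\le r$, assume the claim for $i+1$, and let $v$ be a selector of level $i$. Suppose that $X$ witnesses that $v$ fires at $D$. It contains the $d_v$ arcs entering $v$ and at most one other arc. So the arc to at least one guard is outside $D\cup X$, and this guard must fire at $D\cup X$. By \eqref{eq:gate}, the extra arc of $X$ exists and hits a literal $\ell\in L_v$.

For any $X$ of this form, $D\cup X$ encodes the extension of $\tau$ that makes $\ell$ true. It contains no arc leaving $v$, and both guards fire at it. Hence $X$ is a witness exactly when all nodes of level $i+1$ fire at $D\cup X$. By induction, $v$ fires at $D$ exactly when the rest of the formula is true for some choice of $\ell\in L_v$. An existential level has one selector offering both values, while a universal level has one selector for each value. The claim follows.

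\emph{Conclusion.} The arc $w$ belongs only to $B_1$. By Lemma~\ref{lem:fire}, it is an SPNE winner exactly when the first selector does not fire at $\emptyset$, that is, when $\Phi$ is false.

Tying all candidates outside $B_v$ gives a dichotomous profile. Ranking them strictly, with the fillers lowest, gives a bottom-tied profile. By the one-deviation principle, handing each turn to a separate copy of its voter leaves the set of winners unchanged. \qed
\end{proof}

\section{Worst-case social welfare}\label{sec:sw}

In this section profiles are strict and the protocol is the elimination game. Let $\sigma$ be the reverse of $\pi$. Let $c$ and $b$ be the sincere winners under $\pi$ and $\sigma$, so that $b$ is the SPNE winner under $\pi$. The Borda score $S_B(a,V)$ is the sum over voters of the number of candidates ranked below $a$. The sincerity ratio is
\[
SR(\pi)=\max_V\frac{S_B(c,V)}{S_B(b,V)} .
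\]
Let $O_i$ be the number of turns of voter $i$, and put
\[
\Omax=\max_iO_i,\qquad P=(n-1)(m-1),\qquad \rho(o)=\frac{P+o}{m}.
\]
It is shown in \cite{PCL} that $SR(\pi)\le\rho(\Omax)$ for $n\ge2$, and that $SR(\pi)=1$ when $\pi$ is palindromic, that is, when $\pi=\sigma$.

\subsection{Exact sincerity ratios}

In either sequence, let $(i,j)$ denote the $j$th turn of voter $i$. Call voter $x$ \emph{exposed} if some turn $(x,j)$ precedes some turn $(y,l)$ in $\pi$ but follows it in $\sigma$. Necessarily $y\ne x$. If $\pi\ne\sigma$ and $t$ is the first position where they differ, then $\pi(t)$ is exposed, with $y=\sigma(t)$. Let $O^*$ be the largest number of turns of an exposed voter.

\begin{theorem}\label{thm:sr}
For every non-palindromic sequence $\pi$,
\begin{equation}\label{eq:bounds}
\rho(O^*)\le SR(\pi)\le\max\Bigl\{\rho(O^*),\ \frac{m}{m+1}\,\rho(\Omax)\Bigr\}.
\end{equation}
In particular, $SR(\pi)=\rho(\Omax)$ if and only if $O^*=\Omax$. Moreover,
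\[
SR(\pi)=\frac{(n-1)(m-1)+O^*}{m}
\]
if $n=2$, or if $\Omax-O^*\le\rho(O^*)$. The last condition holds whenever the numbers $O_i$ differ by at most one.
\end{theorem}

For the proof, name the candidates $1,\dots,m$ so that sincere voting under $\sigma$ removes $p$ at step $p$. Then $b=m$. We say that voter $\sigma(p)$ \emph{owns} $p$; nobody owns $m$.

A \emph{play} assigns distinct candidates to the turns of $\pi$, to be taken in that order, subject to one rule: a voter may not take a candidate while a smaller one that she owns is present. A turn is a \emph{theft} if it takes a candidate owned by another voter.

\begin{lemma}\label{lem:play}
For every profile, sincere voting under $\pi$ is a play. Conversely, suppose that a play has $h$ thefts and that its survivor is owned by $x$. Then
\[
SR(\pi)\ge\frac{P+O_x}{m-1+h}.
\]
\end{lemma}

\begin{proof}
The owner of $p$ removes it under $\sigma$ while all larger candidates are present. She therefore ranks $p$ below all of them, which proves the first statement.

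For the second, let $c$ be the survivor. Let $Z_i$ be the set of candidates that voter $i$ owns or takes. Give each candidate $p$ that she owns the key $p$. Give any other candidate that she takes the key $p-\frac12$, where $p$ is the smallest candidate of her own present at that moment; use the key $\infty$ if there is none.

Build her ranking from the bottom. Begin with $Z_i$ by increasing key, breaking ties by the time of removal. Put $m$ next if $m\notin Z_i$, and then the other candidates. If $i\ne x$, then $c\notin Z_i$, and we put $c$ at the top.

By the rule, a candidate with key $p-\frac12$ is smaller than $p$. Hence everything that the owner of $p$ ranks below $p$ is smaller than $p$, and sincere voting under $\sigma$ removes $1,\dots,m-1$ in order. In the play, the successive picks of a voter have nondecreasing keys, and her own candidates with a smaller key than her current pick are already gone. So the play is sincere voting under $\pi$.

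Below $m$, each voter ranks only candidates that she owns or steals. Thus $S_B(m,V)\le m-1+h$. Voter $x$ ranks her $O_x$ picks below $c$, and all other voters rank $c$ first. Thus $S_B(c,V)\ge P+O_x$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sr}]
Let $e_{i,j}$ be the candidate removed at turn $(i,j)$ of $\sigma$. Since $n\ge2$ and $O^*\ge1$, we have $\rho(O^*)\ge1$.

\emph{Lower bound.} Let $x$ be exposed through the turns $(x,j)$ and $(y,l)$. Let turn $(x,j)$ take $e_{y,l}$. Let every other turn take the mover's smallest remaining candidate, or $m$ if she has none. At turn $(x,j)$, the candidate $e_{y,l}$ is present and is smaller than $e_{x,j}$. Only the last turn of $y$ takes $m$. This is a play with one theft and survivor $e_{x,O_x}$. Lemma~\ref{lem:play} gives $SR(\pi)\ge\rho(O_x)$.

\emph{Upper bound.} Consider a profile with $c\ne b$, and let $x$ own $c$. Each voter $i$ ranks her own candidates below $b$, so she gives $b$ a score $O_i+s_i$ with $s_i\ge0$. Voter $x$ ranks $c$ below $b$ but above her $O_x$ picks under $\pi$. Hence $s_x\ge1$. With $s=\sum_{i\ne x}s_i$,
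\begin{equation}\label{eq:ratio}
\frac{S_B(c,V)}{S_B(b,V)}
\le\frac{P+O_x+(s_x-1)}{m+s+(s_x-1)}
\le\max\Bigl\{1,\ \frac{P+O_x}{m+s}\Bigr\}.
\end{equation}
If $x$ is exposed, this is at most $\rho(O^*)$.

Suppose that $x$ is not exposed. Since $c\ne b$, there is a first turn $(i,j)$ of $\pi$ that does not take $e_{i,j}$. At that turn $e_{i,j}$ is present, so by Lemma~\ref{lem:play} voter $i$ takes a smaller candidate $e_{y,l}$. The turn $(y,l)$ precedes $(i,j)$ in $\sigma$ and follows it in $\pi$. Hence $i$ is exposed, $i\ne x$ and $y\ne i$. Voter $i$ ranks $e_{y,l}$ below $e_{i,j}$, and thus below $b$. It follows that $s\ge s_i\ge1$, and \eqref{eq:ratio} gives \eqref{eq:bounds}.

The first term of the maximum in \eqref{eq:bounds} is at least the second exactly when $\Omax-O^*\le\rho(O^*)$. This leaves only the case $n=2$.

\emph{Two voters.} We show that the owner $x$ of $c$ is always exposed. Let $y$ be the other voter. If $x$ is not exposed, each of her turns has at least as many turns of $y$ before it in $\pi$ as in $\sigma$. So $\pi$ is obtained from $\sigma$ by repeatedly replacing an adjacent pair $xy$ by $yx$. We claim that such a swap never makes the sincere winner worse for $x$. This gives $c\succeq_x b$, contradicting the fact that $x$ owns $c$.

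Write $\min_iS$ for the worst member of $S$ for voter $i$. If $x$ and $y$ have different worst candidates when the pair is reached, the swap changes nothing. Otherwise, the sets remaining after the pair have the form
\[
S\setminus\{\min\nolimits_yS\}\ \text{ in the old run},\qquad
S\setminus\{\min\nolimits_xS\}\ \text{ in the new run}.
\]
As long as these sets differ, a turn of either voter $i$ preserves this form, with $S$ replaced by $S\setminus\{\min_iS\}$. So either the runs merge, or they end with $|S|=2$ and the new run elects the member of $S$ that $x$ prefers. \qed
\end{proof}

\begin{example}
For the sequences $1112221$, $1222111$ and $1122111$, the values of $O^*$ are $4$, $3$ and $2$. Their sincerity ratios are therefore $11/8$, $10/8$ and $9/8$. These agree with the values found by enumeration in \cite[Table 3]{PCL}, where the upper bounds are $11/8$, $11/8$ and $12/8$.
\end{example}

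\subsection{Arbitrary sequences}

A voter with very many turns can determine the ratio without being exposed. Deciding whether this happens is hard.

\begin{theorem}\label{thm:np}
Given $\pi$, one can compute $SR(\pi)$ within an additive error of $1/2$ in polynomial time. For every fixed $\varepsilon\in(0,1/2)$, with $n$ part of the input, it is NP-hard to distinguish $SR(\pi)\ge n-\varepsilon$ from $SR(\pi)\le n-1+\varepsilon$. Hence achieving any constant additive error below $1/2$ is NP-hard.
\end{theorem}

For the first statement, return $1$ if $\pi$ is palindromic. Otherwise return the midpoint of $[\rho(O^*),\rho(\Omax)]$. This interval has length less than $1$ and contains $SR(\pi)$ by Theorem~\ref{thm:sr}. The reduction is given in Appendix~\ref{app:np}.

\section{Conclusion}\label{sec:conclusion}

The results can be summarized in three points.
\begin{enumerate}
\item Reversal holds in every veto protocol with complete quotas, for strict and top-tied profiles. When each voter moves once, the veto property is also necessary.
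\item With ties at the bottom, equilibria of the elimination game can elect candidates that no reversed run elects. Recognizing equilibrium winners is then PSPACE-complete.
\item The sincerity ratio has a closed form for two voters, and for sequences whose numbers of turns differ by at most one. In general it is NP-hard to compute.
\end{enumerate}
Both reductions use many voters, whereas elimination is mainly intended for small groups. We leave open the complexity of recognizing equilibrium winners with arbitrary ties for a fixed number of voters, even two. We also leave open the complexity of the sincerity ratio for fixed $n\ge3$.

\appendix

\section{Hardness of the sincerity ratio}\label{app:np}

We complete the proof of Theorem~\ref{thm:np} by a reduction from \textsc{Independent Set} \cite{GJ}. The input is a graph with vertex set $U$ and edges $E_1,\dots,E_q$, where $q\ge1$, and a target size $1\le\kappa\le|U|$. We may assume that $\varepsilon$ is rational.

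\paragraph{Construction.}
Put $\lambda=|U|+1$ and $E_{q+1}=\emptyset$. With brackets denoting indicators, define
\[
d_u(j)=1+[u\in E_j]-[u\in E_{j+1}],\qquad p_j=\kappa+[j=q].
\]
For every set $I$ of $\kappa$ vertices and every $1\le j\le q$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{l\ge j}\sum_{u\in I}d_u(l)-\sum_{l\ge j}p_l=|I\cap E_j|-1 .
\end{equation}

The voters are $x,y,z$, the vertices, and $v_1,\dots,v_q$. In the following words, products denote concatenation and exponents denote repetition:
\begin{align*}
\beta&=y\,z\ \prod_{u\in U}u\ \prod_{j=1}^q v_j^{\lambda p_j},\qquad H=|\beta|,\\
\alpha&=\prod_{j=1}^q\Bigl(\Bigl(\prod_{u\in U}u^{\lambda d_u(j)}\Bigr)v_j^H\Bigr)\ y^\kappa\ \prod_{u\in U}u^H .
\end{align*}
Call the $j$th factor of the first product in $\alpha$ \emph{phase $j$}. Put $r=|\alpha|+|\beta|$ and $M=\lceil(n+1)(r+1)/\varepsilon\rceil$, and let
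\[
\pi=\alpha\,x\,\beta\,x^M .
\]
This sequence has polynomial length, and $m=M+r+2$.

Use the names of Section~\ref{sec:sw}. Voter $x$ owns the candidates $1,\dots,M$, which we call the \emph{pool}, and also the candidate $M+H+1$. We call the $H$ candidates in between \emph{tokens}. In increasing order, these are the tokens of the voters $v_j$ (with $\lambda p_j$ for $v_j$), one token for each vertex, the token of $z$, and the token of $y$.

\paragraph{An independent set gives a large ratio.}
Let $I$ be independent of size $\kappa$. We assign to each turn of a member of $I$ in phase $j$ a distinct token of some $v_l$ with $l\ge j$. This can be done greedily from phase $q$ backwards, since the quantity in \eqref{eq:telescope} is never positive.

Let those turns take their assigned tokens. Let the $\kappa$ turns of $y$ in $\alpha$ take the tokens of $I$. Let her turn in $\beta$ take the token of $z$, and let the last turn of $x$ take the token of $y$. Every other turn takes the mover's smallest remaining candidate, and is skipped for now if she has none.

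Each prescribed theft finds its token present, because the owner has so far made no move other than prescribed thefts. The stolen token is also smaller than every remaining candidate of the thief. For $x$, this is because her first $M$ turns have emptied the pool.

The candidate $M+H+1$ is never taken. The other untaken candidates are as numerous as the skipped turns, so assign them to those turns arbitrarily. The rule for plays is vacuous at these turns, and it remains satisfied at the others. We obtain a play with at most $r+1$ thefts whose survivor is owned by $x$. By Lemma~\ref{lem:play},
\[
SR(\pi)\ge\frac{P+M+1}{m+r}=n-\frac{n(r+1)+r}{m+r}\ge n-\varepsilon .
\]

\paragraph{A large ratio gives an independent set.}
Suppose that some profile has ratio greater than $n-1+\varepsilon$. Then $c\ne b$. Every voter other than $x$ has at most $r$ turns, and $\rho(r)\le n-1+\varepsilon$. By \eqref{eq:ratio}, the owner of $c$ is $x$.

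Consider the play given by sincere voting under $\pi$. As $c$ is always present, each of the $M+1$ turns of $x$ takes a candidate smaller than $c$. These candidates lie among the first $M+H$. Therefore:
\begin{quote}
$(*)$ The other voters together take at most $H-1$ pool candidates and tokens.
\end{quote}
A voter who still has a token must take a pool candidate or a token. By $(*)$, a voter other than $x$ has no token left after $H$ consecutive turns. So the tokens of $v_j$ are gone after phase $j$, and only the tokens of $y$ and $z$ can remain after $\alpha$.

Let $a\le2$ be the number of tokens remaining after $\alpha$, and let $h$ be the number of pool candidates taken during $\alpha$. Then $H-a+h$ candidates counted in $(*)$ are taken during $\alpha$, so $a\ge1$. The next turn belongs to $x$. It takes a pool candidate, since $M>|\alpha|$ and the pool is not yet empty. At least one of the following two turns, those of $y$ and $z$, takes another candidate counted in $(*)$. Hence $H-a+h+1\le H-1$, which forces $a=2$ and $h=0$.

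Thus $y$ keeps her token throughout $\alpha$, and her $\kappa$ turns there all take tokens. These are not the tokens of $y$, $z$ or any $v_j$, so they belong to a set $I$ of $\kappa$ vertices. The members of $I$ keep their tokens throughout the phases. Since $h=0$, each of their turns in phases $j,\dots,q$ takes a token of a vertex or of one of $v_j,\dots,v_q$. Hence
\[
\lambda\sum_{l\ge j}\sum_{u\in I}d_u(l)\le|U|+\lambda\sum_{l\ge j}p_l .
\]
By \eqref{eq:telescope} and $\lambda>|U|$, we get $|I\cap E_j|\le1$ for every $j$. So $I$ is independent. \qed

\end{document}
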